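# A Sharp Noise Threshold for the Decomposition of Gaussian Total Least Squares Core Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reducible core problem splits into independent components under unitary transformations, but arbitrarily small noise can destroy the splitting. We determine when the components nevertheless remain visible in a Gaussian model. Two independent Gaussian components of equal size are hidden by random unitary transformations and observed with Gaussian noise of known level. Let $\theta_A$ and $\theta_B$ be the fractions of the expected squared Frobenius norms of $A$ and $B$ that come from the components. If $\theta_A^4+\theta_B^4<1$, then no method, whatever its cost, reliably distinguishes the data from pure noise or finds a subspace correlated with a component. If $\theta_A^4+\theta_B^4>1$, then polynomial-time algorithms do both. The subspace is found in the smallest of the three spaces of the problem, and in any of comparable dimension. The threshold is the same over $\mathbb R$ and $\mathbb C$ and does not depend on how the three dimensions tend to infinity. For equal noise levels, it corresponds to a relative error of about $43.5\%$. We prove the result for every finite connected network of Gaussian matrices, which also gives the corresponding thresholds for simultaneous block diagonalization and for the simultaneous singular value decomposition.

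## 1. Introduction

We study linear approximation problems
$$AX\approx B,\qquad A\in\mathbb F^{m\times n},\quad B\in\mathbb F^{m\times d},\quad \mathbb F\in\{\mathbb R,\mathbb C\},$$
in which both matrices carry errors, as in total least squares (TLS). Unitary transformations reduce such a problem to its core problem [1, 2]. When $d>1$, the core problem may be a direct sum of smaller components, and it may have no TLS solution even though its components have one [3].

Yu and Jing [4] introduced the row separation problem to find these components. Yu, Carpentieri and Jing [5] obtain all irreducible components over $\mathbb C$ from products of blocks along the cycles of a graph. They identify the result with the simultaneous singular value decomposition of Maehara and Murota [6]. Their strategy uses exact tests. They illustrate it by planting components and hiding them with random orthogonal matrices, and they leave the effect of noise aside. Since TLS is a model for noisy data, one wants to know at what noise level the components are lost.

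We answer this question for a random version of their experiment. Let
$$A=P\begin{bmatrix}A^{(1)}&0\\0&A^{(2)}\end{bmatrix}Q^*+E_A,\qquad B=P\begin{bmatrix}B^{(1)}&0\\0&B^{(2)}\end{bmatrix}R^*+E_B. \tag{1.1}$$
Here $P,Q,R$ are Haar distributed, the blocks have sizes $\frac m2\times\frac n2$ and $\frac m2\times\frac d2$ and independent standard Gaussian entries, and $E_A,E_B$ are multiples of standard Gaussian matrices. All these matrices are independent. If $\max(n,d)\le m\le n+d$, the noiseless problem is almost surely a reducible core problem, by the characterization in [2]. Our results do not need this restriction. Put
$$\theta_A=1-\frac{\mathbb E\|E_A\|_F^2}{\mathbb E\|A\|_F^2},\qquad \theta_B=1-\frac{\mathbb E\|E_B\|_F^2}{\mathbb E\|B\|_F^2}.$$
We show that, for fixed and known $\theta_A,\theta_B\in(0,1]$ and $\min(m,n,d)\to\infty$, the boundary between possible and impossible is
$$\theta_A^4+\theta_B^4=1. \tag{1.2}$$
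For equal noise levels, the critical ratio of the norm of the noise to that of the signal is $(2^{1/4}-1)^{1/2}\approx0.435$.

The contributions are the following.

1. Below (1.2), we prove that detection and recovery are impossible for every method.
2. Above (1.2), we give a polynomial-time test built from cycle products.
3. Above (1.2), we give a polynomial-time spectral strategy that recovers a subspace correlated with a component. It works in each of the three spaces whose dimension is comparable to the smallest one.
4. We prove all this for any finite connected network of Gaussian matrices. The threshold is then given by a spectral radius, and the two algorithms work for any fixed number of equal components.

Recovery means throughout that the overlap with a component stays bounded away from zero. It does not mean that the error tends to zero.

Earlier work on noisy simultaneous block diagonalization is perturbative. Maehara and Murota [7] control the error through an approximate commutant. Cai and Li [8] give sufficient conditions for identification under small noise, and He and Kressner [9] treat nearly commuting families. To our knowledge, no sharp noise threshold was known for recovering a hidden direct sum of this kind. Thresholds for spiked matrices, such as [10, 11], concern a signal of low rank. In (1.1) the signal has full rank, and the entries of the data have the same means and covariances as pure noise.

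The closest analogue is the Kesten–Stigum threshold of the stochastic block model, conjectured in [12] and proved in [13, 14, 15]. We borrow its general plan: a second moment bound, a count of cycles, and a sum over paths. There the unknown is a partition of given coordinates. Here it is a point of a Grassmannian, and no basis is distinguished.

### 1.1. Main ideas and roadmap

*Principal angles.* The second moment of the likelihood ratio depends only on the principal angles between two independent decompositions. We bound it by proving an exponential moment inequality for these angles, uniformly in the dimension.

*Cycle products.* Under pure noise, suitably centered traces of products along cycles are asymptotically independent standard Gaussian variables. This is known for Wigner and Wishart matrices [16, 17]. Two hidden components increase the variance of a cycle $p$ by the product $\theta_p$ of the signal fractions along it. The weight $\sum\theta_p^2$ of the cycles of length $\ell$ grows exponentially exactly above the threshold.

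*The strategy.* We sum conjugations by centered products along paths. The resulting operator has further large eigenvalues besides the one caused by the components, and we do not identify them. We show that their expected number is bounded, by adapting the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [18, 19]. A random element of the corresponding eigenspace is then correlated with the components.

Section 2 defines the model and states the main theorem. Section 3 proves impossibility. Section 4 develops cycle products and the test, and Section 5 treats recovery. Section 6 lists open questions. The appendix proves the inequality for principal angles.

## 2. Preliminaries and Planted Framework

### 2.1. Notation and Conventions

Put $\beta=1$ if $\mathbb F=\mathbb R$ and $\beta=2$ if $\mathbb F=\mathbb C$. Over $\mathbb R$, unitary means orthogonal and Hermitian means symmetric. A standard Gaussian matrix $G$ has independent centered Gaussian entries, circular over $\mathbb C$, with $\mathbb E|G_{ij}|^2=1$. A standard Hermitian Gaussian matrix is $(G+G^*)/\sqrt2$. Projectors are orthogonal.

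Matrices carry the Frobenius inner product. We write $\operatorname{tr}$ for the trace of a matrix and $\operatorname{Tr}$ for the trace of a linear operator on matrices. The positive constants $c,C$ may change from line to line and never depend on the dimensions. Running times count arithmetic operations, Hermitian eigendecompositions of polynomial size, and random samples.

### 2.2. Planted Networks

**Definition 2.1 (Network).** A *network* consists of a finite set $\mathcal V$ of nodes and a finite nonempty set $\mathcal E$ of arrows. Each arrow $e$ has an origin $o(e)$, a terminus $t(e)$, a reverse $\bar e$, and a weight $\theta_e\in(0,1]$, with
$$\bar{\bar e}=e,\qquad o(\bar e)=t(e),\qquad \theta_{\bar e}=\theta_e.$$
We allow $\bar e=e$, and we assume that the network is connected. Its *coupling matrix* is the symmetric matrix
$$\Theta_{uw}=\sum_{e:\ o(e)=u,\ t(e)=w}\theta_e^2,\qquad u,w\in\mathcal V.$$
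The spectral radius of $\Theta$ is denoted by $\rho$.

Each node $u$ is given a space $\mathbb F^{n_u}$. The data are matrices $H_e\in\mathbb F^{n_{o(e)}\times n_{t(e)}}$ with $H_{\bar e}=H_e^*$. A *standard family* $(G_e)$ has one independent standard Gaussian matrix for each pair $\{e,\bar e\}$, Hermitian if $e=\bar e$. Such Gaussian families on graphs appear in [20].

**Definition 2.2 (Null and Planted Models).** Under the *null model* $\mathbb P_0$, we have $H_e=(n_{o(e)}n_{t(e)})^{-1/4}G_e$.

Let $g\ge2$ divide every $n_u$. Under the *planted model* $\mathbb P$, we draw independently at each node a uniformly random decomposition $I=\Pi_{u,1}+\dots+\Pi_{u,g}$ into projectors of rank $n_u/g$, and set
$$H_e=(n_{o(e)}n_{t(e)})^{-1/4}\Big(\sqrt{g\theta_e}\sum_{a=1}^g\Pi_{o(e),a}\,G'_e\,\Pi_{t(e),a}+\sqrt{1-\theta_e}\,G_e\Big).$$
Here $(G_e)$ and $(G_e')$ are standard families, independent of each other and of the projectors.

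**Definition 2.3 (Overlap).** Put $S_u=\Pi_{u,1}-\Pi_{u,2}$. The *overlap* of a projector $\widehat\Pi$ on $\mathbb F^{n_v}$ is
$$\operatorname{ov}_v(\widehat\Pi)=\frac g{n_v}\,\big|\operatorname{tr}(\widehat\Pi S_v)\big|\in[0,1].$$

The overlap equals $1$ for $\widehat\Pi=\Pi_{v,1}$ and for $\widehat\Pi=\Pi_{v,2}$. It tends to $0$ in probability for a projector chosen independently of the decomposition. By symmetry, any other pair of components could be used.

### 2.3. The Threshold

**Theorem 2.4.** *Fix a network and a field $\mathbb F\in\{\mathbb R,\mathbb C\}$.*

1. *Let $g=2$ and $\rho<1$. There is a constant $C$ such that, for all even dimensions, every event $\Omega$ determined by the data, every node $v$ and every estimator $\widehat\Pi$,*
$$\mathbb P(\Omega)^2\le C\,\mathbb P_0(\Omega),\qquad \mathbb E\,\operatorname{ov}_v(\widehat\Pi)^2\le \frac C{n_v}.$$
*In particular, no test between $\mathbb P_0$ and $\mathbb P$ has both error probabilities tending to zero.*

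2. *Let $g\ge2$, $\rho>1$ and $\delta>0$. There is a polynomial-time test whose two error probabilities are at most $\delta$ whenever $\min_un_u$ is large enough.*

3. *Let $g\ge2$, $\rho>1$, $\delta>0$ and $\Lambda\ge1$. There are a constant $c>0$ and a randomized polynomial-time algorithm with the following property. If $\min_un_u$ is large enough and $n_v\le\Lambda\min_un_u$, it returns a projector with $\operatorname{ov}_v(\widehat\Pi)\ge c$ with probability at least $1-\delta$ under $\mathbb P$.*

*The algorithms and constants depend on the weighted network, $g$, $\delta$ and $\Lambda$.*

**Corollary 2.5 (TLS Problems).** *For the model (1.1), part 1 of Theorem 2.4 applies if $\theta_A^4+\theta_B^4<1$. Parts 2 and 3 apply if $\theta_A^4+\theta_B^4>1$.*

*Proof.* After scaling $A$ and $B$, (1.1) is the planted model with $g=2$, spaces $\mathbb F^m,\mathbb F^n,\mathbb F^d$, and arrows $A,A^*,B,B^*$. Its coupling matrix is
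$$\Theta=\begin{bmatrix}0&\theta_A^2&\theta_B^2\\ \theta_A^2&0&0\\ \theta_B^2&0&0\end{bmatrix},$$
so $\rho^2=\theta_A^4+\theta_B^4$. ∎

**Remark 2.6.** If $d\le\min(m,n)$, part 3 applies to $\mathbb F^d$, however slowly $d$ grows. This is the space that contains the row separation subspaces of [4, 5]. In the least squares setting $A$ is exact, so $\theta_A=1$, and every fixed noise level in $B$ is tolerated. The same holds for data least squares with the roles of $A$ and $B$ exchanged.

## 3. Impossibility below the Threshold

In this section $g=2$, so each $S_u$ is a uniformly random Hermitian involution of trace zero. The following lemma is proved in the appendix.

**Lemma 3.1.** *Let $S,S'$ be independent uniformly random Hermitian involutions of trace zero on $\mathbb F^n$. Put*
$$x_k=\operatorname{tr}(SS')^k,\qquad J_\tau=\sum_{k\ge1}\frac{\tau^kx_k^2}{k}.$$
*For each $\tau\in(0,1)$, the expectation $\mathbb E\exp(\beta J_\tau/4)$ is bounded uniformly in the even integer $n$.*

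*Proof of Theorem 2.4(1).* Every entry of $\Theta$ is at most $\rho$, so $\theta_e^2\le\rho<1$. Let $L_S$ be the density, with respect to $\mathbb P_0$, of the data conditioned on $S=(S_u)$. Let $S'$ be an independent copy of $S$, and put $x_k^u=\operatorname{tr}(S_uS_u')^k$. These numbers are real.

Regard $H_e$ as an element of a real Euclidean space, normalized so that its null covariance is $I$. Given $S$, its covariance is $\Sigma=I+\theta_eK$, where $K(H)=S_{o(e)}HS_{t(e)}$. Since $0\prec\Sigma\prec2I$, the pair $\{e,\bar e\}$ contributes to $\mathbb E_0L_SL_{S'}$ the convergent Gaussian integral
$$\det\big(\Sigma(\Sigma^{-1}+\Sigma'^{-1}-I)\Sigma'\big)^{-1/2}=\det(I-\theta_e^2KK')^{-1/2}.$$
The real trace of $(KK')^k$ is $\beta x_k^{o(e)}x_k^{t(e)}$ if $e\ne\bar e$. If $e=\bar e$, it is $x_k^2$ over $\mathbb C$ and $(x_k^2+x_{2k})/2$ over $\mathbb R$, taken at the node $o(e)$. Expanding the logarithm of the determinant gives
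$$\log\mathbb E_0L_SL_{S'}=\sum_{k\ge1}\frac1{4k}\Big(\beta\sum_{e\in\mathcal E}\theta_e^{2k}x_k^{o(e)}x_k^{t(e)}+(2-\beta)\sum_{e=\bar e}\theta_e^{2k}x_{2k}^{o(e)}\Big).$$

Since $\theta_e^{2k}\le\rho^{k-1}\theta_e^2$, the first inner sum is at most $\rho^k\sum_u(x_k^u)^2$. Fix $\tau\in(\rho,1)$. At each node,
$$J_\rho\le\frac\rho\tau J_\tau,\qquad \sum_k\frac{\rho^k|x_{2k}|}k\le CJ_\tau^{1/2},\qquad x_1^2\le \frac{J_\tau}{\tau}.$$
Because $\rho/\tau<1$, it follows that
$$\big(1+(x_1^v)^2\big)\,\mathbb E_0L_SL_{S'}\le C\prod_u\exp(\beta J^u_\tau/4).$$
The factors are independent, so Lemma 3.1 gives
$$\mathbb E_{S,S'}\Big[\big(1+(x_1^v)^2\big)\,\mathbb E_0L_SL_{S'}\Big]\le C. \tag{3.1}$$

In particular, the likelihood ratio $\mathbb E_SL_S$ has bounded second moment under $\mathbb P_0$. The bound on $\mathbb P(\Omega)$ follows from the Cauchy–Schwarz inequality.

For an estimator, condition on its internal randomness, and put $Y=\mathbb E_S[L_S\,S_v\otimes S_v]$. Then (3.1) gives $\mathbb E_0\|Y\|_F^2\le C$. Since $\|\widehat\Pi\otimes\widehat\Pi\|_F\le n_v$,
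$$\mathbb E\big(\operatorname{tr}\widehat\Pi S_v\big)^2=\mathbb E_0\big\langle\widehat\Pi\otimes\widehat\Pi,\,Y\big\rangle\le Cn_v.$$
This is the bound on the overlap. ∎

## 4. Cycle Product Theory

From now on, $g\ge2$ is arbitrary and $\ell\ge4$ is even.

### 4.1. Centered Products and Their Moments

A *path* is a sequence $p=(e_1,\dots,e_\ell)$ of arrows with $t(e_j)=o(e_{j+1})$. Repetitions are allowed. It is *closed at $v$* if $o(e_1)=t(e_\ell)=v$. Put
$$\bar p=(\bar e_\ell,\dots,\bar e_1),\qquad \theta_p=\prod_j\theta_{e_j},\qquad \kappa_e=\big(n_{t(e)}/n_{o(e)}\big)^{1/2}.$$

**Definition 4.1 (Centered Products).** A set $\Phi\subseteq\{1,\dots,\ell-1\}$ is *removable* if it contains no two consecutive indices and $e_{j+1}=\bar e_j$ for all $j\in\Phi$. Let $H_{p,\Phi}$ be the product $H_{e_1}\cdots H_{e_\ell}$ with the factors in positions $j$ and $j+1$ omitted for every $j\in\Phi$. An empty product is the identity at the node $o(e_j)$, $j\in\Phi$. Define
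$$W_p=\sum_{\Phi\text{ removable}}\Big(\prod_{j\in\Phi}(-\kappa_{e_j})\Big)H_{p,\Phi}.$$
For a closed path $p$, the number $w_p$ is defined by the same sum, with indices taken modulo $\ell$ and with $\operatorname{tr}H_{p,\Phi}$ in place of $H_{p,\Phi}$.

These are the free Wick products and their cyclic versions; compare [17]. They satisfy $W_p^*=W_{\bar p}$ and $\overline{w_p}=w_{\bar p}$.

Let $p_1,\dots,p_q$ be closed at $v$. We represent $\operatorname{tr}(W_{p_1}\cdots W_{p_q})$ by an oriented polygon whose $q\ell$ sides carry the arrows of these paths in order. The sides of one path form a *segment*, and the $q$ corners between segments are *joints*. We represent $w_p$ by a polygon with $\ell$ sides and no joints.

**Definition 4.2 (Pattern).** A *pattern* $\pi$ on a collection of polygons is a pairing of their sides in which each pair is declared *opposite* or *parallel*. It is *admissible* if opposite pairs carry arrows $e,\bar e$ and parallel pairs carry arrows $e,e$. Over $\mathbb C$, an admissible pattern has no parallel pairs.

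Glue each pair of sides, in opposite or equal directions as declared. The boundaries of the polygons become a multigraph $\mathcal G_\pi$. Let $\chi(\pi)$ be its number of vertices minus its number of edges. The degree $c_f$ of a vertex $f$ is the number of corners glued to it. A corner is *folded* if its two sides form an opposite pair, so the folded corners are exactly the vertices of degree one.

If $\pi$ is admissible, each vertex $f$ lies over a node $u(f)$, and each edge has a weight $\theta_e$. Give the vertices independent uniform colors $a_f\in\{1,\dots,g\}$, and put
$$\omega(\pi)=\mathbb E\prod_{\text{edges }ff'}b_e(a_f,a_{f'}),\qquad b_e(a,a')=1-\theta_e+g\theta_e\mathbf 1_{a=a'}.$$
The matrix $b_e/g$ has eigenvalue $1$ on constant vectors and $\theta_e$ on their orthogonal complement. Hence a component of $\mathcal G_\pi$ contributes the factor $1$ if it is a tree. If it has exactly one cycle, it contributes
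$$1+(g-1)\prod_{e\text{ on the cycle}}\theta_e\ \le\ g. \tag{4.1}$$

**Lemma 4.3.** *Under $\mathbb P$, the expectation of a product of factors $\operatorname{tr}(W_{p_1}\cdots W_{p_q})$ and $w_p$ equals*
$$\sum_\pi\omega(\pi)\prod_fn_{u(f)}^{1-c_f/2}, \tag{4.2}$$
*where $\pi$ runs over the admissible patterns in which only joints are folded. Inserting $S_v$ at a joint with vertex $f$ adds the factor $\mathbf 1_{a_f=1}-\mathbf 1_{a_f=2}$ inside the expectation defining $\omega$. Under $\mathbb P_0$, (4.2) holds with $\omega=1$.*

*Proof.* Condition on the decompositions and choose orthonormal bases adapted to them. Each coordinate $i$ then has a color $a_i$, and
$$\mathbb E\,(H_e)_{ij}(H_{e'})_{kl}=\frac{b_e(a_i,a_j)}{\sqrt{n_{o(e)}n_{t(e)}}}\Big(\mathbf 1_{e'=\bar e}\,\delta_{il}\delta_{jk}+(2-\beta)\mathbf 1_{e'=e}\,\delta_{ik}\delta_{jl}\Big).$$
For uncentered products, Wick's formula gives a sum over all admissible patterns, with one free coordinate at each vertex. Summing over these coordinates gives $\omega(\pi)\prod_fn_{u(f)}$. The normalization contributes $n_u^{-1/2}$ for each corner over $u$. This is the summand of (4.2).

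Suppose that the corner between two sides $e,\bar e$ is folded. Summing over its coordinate gives $\kappa_e$ times the term of the polygon with these two sides deleted. Therefore the term of $\Phi$ in Definition 4.1 contributes $(-1)^{|\Phi|}$ times the sum over the patterns in which all corners of $\Phi$ are folded. If $\Phi$ is not removable, no such admissible pattern exists. By inclusion–exclusion, exactly the patterns with no folded corner outside the joints remain.

The matrix $S_v$ is diagonal in the chosen basis, which gives the rule for insertions. For $\mathbb P_0$, replace $b_e$ by $1$. ∎

### 4.2. A Test for Hidden Components

Call a closed path $p$ of length $\ell$ *asymmetric* if the $2\ell$ cyclic shifts of $p$ and $\bar p$ are distinct. Let $\mathcal C$ contain one path from each such class of $2\ell$ paths.

**Proposition 4.4.** *As $\min_un_u\to\infty$, the joint moments of $(w_p)_{p\in\mathcal C}$ converge to those of independent centered Gaussian variables over $\mathbb F$. Their variances are $1$ under $\mathbb P_0$ and $1+(g-1)\theta_p$ under $\mathbb P$.*

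*Proof.* There are no joints, so all degrees in (4.2) are at least two. Only patterns with all degrees equal to two survive in the limit. Each component of $\mathcal G_\pi$ is then a cycle. The boundary of each polygon runs around one of these cycles without turning back, and each edge is used twice.

A single polygon cannot run around a cycle twice, because its path is asymmetric. Hence each cycle is formed by two polygons whose paths agree up to a shift and a reversal. By asymmetry, there is exactly one such gluing of $p$ with $\bar p$. Over $\mathbb R$, there is also exactly one of $p$ with $p$ and one of $\bar p$ with $\bar p$. There are no others. By (4.1), the limit is Wick's formula for the stated Gaussian variables. ∎

*Proof of Theorem 2.4(2).* Put
$$\Delta=\sum_{p\in\mathcal C}\theta_p^2,\qquad Z=\sum_{p\in\mathcal C}\theta_p\big(|w_p|^2-1\big).$$
The limiting mean of $Z$ is $0$ under $\mathbb P_0$ and $(g-1)\Delta$ under $\mathbb P$. In both cases the limiting variance is at most $2g^2\Delta$. By Chebyshev's inequality, the test $Z>\Delta/2$ has error probabilities at most $8g^2/\Delta+o(1)$.

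The sum of $\theta_p^2$ over all closed paths of length $\ell$ is $\operatorname{tr}\Theta^\ell\ge\rho^\ell$. A path fixed by a given nontrivial rotation or reflection is determined by $\ell/2+1$ consecutive arrows. As $\theta_e\le1$, such paths contribute at most $2\ell|\mathcal V|\rho^{\ell/2+1}$ in total. Thus
$$\Delta\ge\frac{\rho^\ell}{2\ell}-|\mathcal V|\rho^{\ell/2+1},$$
which tends to infinity with $\ell$. Fix $\ell$ so that $8g^2/\Delta<\delta$. Computing $Z$ then takes a bounded number of matrix products. ∎

## 5. Recovery of the Components

Assume $\rho>1$ and fix a node $v$. Put $N=n_v$ and $\alpha_u=(N/n_u)^{1/2}$, so that $\alpha_v=1$. We consider all dimensions divisible by $g$ with $\alpha_u\le\sqrt\Lambda$ for every $u$.

Let $\mathcal P$ be the set of paths of length $\ell$ closed at $v$. Define an operator on $\mathbb F^{N\times N}$ by
$$\mathcal T(X)=\sum_{p\in\mathcal P}\theta_p\,W_pXW_p^*.$$
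It is self-adjoint, because $\mathcal P$ is closed under reversal.

Let $z$ be the positive unit vector with $\Theta z=\rho z$, and let $\gamma=z_{\max}/z_{\min}$. Put
$$\lambda=(\ell+1)^4\Lambda\gamma\rho^{\ell/2},\qquad \sigma=\sum_{p\in\mathcal P}\theta_p^2=(\Theta^\ell)_{vv}\ge z_v^2\rho^\ell.$$
Since $\rho>1$, we can fix an even $\ell\ge4$ with
$$\sigma\ge4\lambda. \tag{5.1}$$
Constants may now depend on $\ell$. We show that few eigenvalues of $\mathcal T$ exceed $2\lambda$, while the Rayleigh quotient of $S_v$ is close to $\sigma$.

Two facts will be used repeatedly. First, the summand of (4.2) equals
$$\omega(\pi)\,N^{\chi(\pi)}\prod_{f:\ c_f>2}\alpha_{u(f)}^{c_f-2}, \tag{5.2}$$
because vertices of degree one are joints and lie over $v$. Second, a connected graph has $\chi\le1$, with equality only for a tree. If a connected $\mathcal G_\pi$ comes from two polygons, then $\chi(\pi)\le0$. Indeed, the glued polygons form a closed connected surface of Euler characteristic $\chi(\pi)+2$.

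### 5.1. Moments of the Path Operator

**Lemma 5.1.** *For each $q\ge1$ there is a polynomial $F_q(\alpha,y)$, independent of the dimensions and of degree at most $2q\ell$ in each variable, such that*
$$N^{-2}\,\mathbb E\operatorname{Tr}\mathcal T^q=F_q(\alpha,1/N).$$
*It has the following properties.*

1. *There is a constant $K_0$ with $0\le F_q(\alpha,1/N)\le K_0^q$ for all $q\le N$.*
2. *The coefficients of $y^0$ and $y^1$ in $F_q(\alpha,y)$ lie in $[0,g\lambda^q]$.*

*Proof.* We have
$$\operatorname{Tr}\mathcal T^q=\sum_{p_1,\dots,p_q\in\mathcal P}\theta_{p_1}\cdots\theta_{p_q}\operatorname{tr}(W_{p_1}\cdots W_{p_q})\operatorname{tr}(W_{\bar p_q}\cdots W_{\bar p_1}). \tag{5.3}$$
Apply Lemma 4.3 to these two polygons. By (5.2), each pattern gives a nonnegative multiple of a monomial in $\alpha$ times $y^{2-\chi(\pi)}$. There are $q\ell$ edges and $2q\ell$ corners, which gives the bound on the degrees.

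For (1), use $\theta_p\le1$ and $\omega\le g^{q\ell}$, bound the monomial in $\alpha$ by $\Lambda^{q\ell}$, and sum over all patterns without restriction. By Wick's formula,
$$\sum_\pi N^{\chi(\pi)}=\mathbb E\big(\operatorname{tr}Y^{q\ell}\big)^2\le N^2\,\mathbb E\|Y\|_2^{2q\ell},$$
where $Y=(G+G^T)/\sqrt{2N}$ and $G$ is a real standard Gaussian matrix of order $N$. The bound $\Pr(\|G\|_2>2\sqrt N+t)\le e^{-t^2/2}$ from [21] gives $\mathbb E\|Y\|_2^{2q\ell}\le C^q$ for $q\le N$. This proves (1).

For (2), we must bound the contribution of the patterns with $\chi(\pi)\ge1$. In such a pattern each polygon is glued only to itself. One of the two resulting graphs is a tree, and the other has at most one cycle. Each has at most $q$ leaves, since leaves are joints.

*Counting the patterns.* Consider one polygon. Let the *base* of its graph be the cycle, or the vertex of the first joint if there is no cycle. Mark a side $\mathsf U$, $\mathsf D$ or $\mathsf C$ according as it leads away from the base, leads toward the base, or runs along the cycle.

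These marks determine the pattern. Every edge outside the base is a bridge, traversed once in each direction. Hence the marks $\mathsf U$ and $\mathsf D$ are paired like parentheses, read from the first joint for a tree and from any side marked $\mathsf C$ otherwise. Deleting these pairs, innermost first, prunes the graph to its base. If a cycle remains, it has no folded corner. The remaining polygon therefore runs around it twice, and each of its sides is parallel to the antipodal one.

A mark $\mathsf U$ cannot be followed by $\mathsf C$, and $\mathsf C$ cannot be followed by $\mathsf D$. If $\mathsf U$ is followed by $\mathsf D$, the corner between them is folded, so it is a joint. The marks in each segment thus have the form $\mathsf D^i\mathsf C^j\mathsf U^k$ with $i+j+k=\ell$. For the two polygons together, this leaves at most $(\ell+1)^{4q}$ patterns.

*The weight of a pattern.* By (4.1), $\omega(\pi)\le g$. We have $\sum_f(c_f-2)=-2\chi(\pi)<0$, and there are at most $2q$ leaves. So the monomial in (5.2) has degree at most $2q$ and is at most $\Lambda^q$.

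*Summing over the paths.* Fix a pattern and root its tree at a joint. The paths $p_1,\dots,p_q$ are determined by the arrows on the $q\ell/2$ edges of this tree, oriented away from the root. Moreover, $\theta_{p_1}\cdots\theta_{p_q}$ is the product of $\theta_e^2$ over these edges.

For a rooted tree with $k$ edges, $j$ childless vertices and root over $u$, the sum of this product over all assignments of arrows is at most
$$\rho^k\gamma^{j-1}z_u/z_{\min}.$$
This is clear for a single vertex. The inductive step applies $\Theta z=\rho z$ to each branch at the root and multiplies the results, using $z_u/z_{\min}\le\gamma$ for all branches but one. Since $j\le q$, our sum is at most $\gamma^q\rho^{q\ell/2}$.

The product of these bounds is $g\lambda^q$. ∎

**Remark 5.2.** The size $\operatorname{poly}(\ell)\,\rho^{\ell/2}$ of $\lambda$ is an estimate of the type introduced by Haagerup [22] for words of fixed length. The coefficient of $y^1$ vanishes over $\mathbb C$. The patterns with one cycle are needed only for real data.

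### 5.2. The Number of Large Eigenvalues

We use two results. Markov's inequality states that a real polynomial $f$ of degree at most $D$ on an interval of length $L$ satisfies $\|f'\|_\infty\le2D^2\|f\|_\infty/L$. Consequently,
$$\|f\|_\infty\le2\sup_{x\in\mathcal X}|f(x)| \tag{5.4}$$
if every point of the interval is within $L/(4D^2)$ of its subset $\mathcal X$. Also, a compactly supported distribution $\nu$ on $\mathbb R$ with $\limsup_q|\nu(x^q)|^{1/q}\le\lambda$ is supported in $[-\lambda,\lambda]$ [18, Lemma 4.9].

**Theorem 5.3.** *The expected number of eigenvalues of $\mathcal T$ outside $[-2\lambda,2\lambda]$ is bounded by a constant independent of the dimensions.*

*Proof.* We follow the scheme of [18], with an additional interpolation in the variables $\alpha_u$, $u\ne v$. We may assume that $N$ is large. Put $K=4\max(K_0,\lambda)$.

Let $h$ be a real polynomial of degree at most $q$, where $q\ge1$, with $|h|\le1$ on $[-K,K]$. By Lemma 5.1, $N^{-2}\mathbb E\operatorname{Tr}h(\mathcal T)$ is the value at $(\alpha,1/N)$ of a polynomial
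$$F_h(\alpha,y)=\nu_0(h)+\nu_1(h)y+\cdots.$$
The linear functionals $\nu_0,\nu_1$ depend on $\alpha$. All bounds below are uniform in $\alpha$.

*Step 1: a bound on a box.* The extremal property of Chebyshev polynomials gives $|h(x)|\le(2|x|/K)^q$ for $|x|\ge K$. Hence $|h(x)|\le1+(2x/K)^{2q}$ on $\mathbb R$. By Lemma 5.1(1), $|F_h|\le2$ at every point that arises from actual dimensions $(n_u')$ with $N'=n_v'\ge2q$ and $n'_u\ge N'/\Lambda$.

Let $N_q=C_0q^2$, where $C_0$ is a large constant divisible by $g$. Fix a multiple $N'\ge N_q$ of $g$. As $n_u'$ runs over the multiples of $g$ that are at least $N'/\Lambda$, the numbers $(N'/n'_u)^{1/2}$ leave no gap longer than $C/N'$ in $[0,\sqrt\Lambda]$. Applying (5.4) to each $\alpha_u$ in turn shows that $|F_h(\alpha,1/N')|\le C$ whenever all $\alpha_u\in[0,\sqrt\Lambda]$.

The numbers $1/N'$ leave no gap longer than $g/N_q^2$ in $[0,1/N_q]$. One more application of (5.4) gives $|F_h(\alpha,y)|\le C$ for $0\le y\le1/N_q$. Markov's inequality in $y$, used once and then twice, now yields
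$$|\nu_0(h)|\le C,\qquad |\nu_1(h)|\le Cq^4, \tag{5.5}$$
$$\Big|F_h(\alpha,1/N)-\nu_0(h)-\frac{\nu_1(h)}N\Big|\le\frac{Cq^8}{N^2}\qquad(N\ge N_q). \tag{5.6}$$

*Step 2: smooth functions.* A smooth function $\zeta$ on $\mathbb R$ has a Chebyshev expansion $\sum_j\zeta_jT_j(x/K)$ on $[-K,K]$. Its coefficients satisfy $|\zeta_j|\le C_k(1+j)^{-k}\|\zeta\|_{C^k[-K,K]}$ for every $k$. By (5.5), termwise evaluation extends $\nu_0$ and $\nu_1$ to compactly supported distributions. By Lemma 5.1(2), both are supported in $[-\lambda,\lambda]$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes for $|x|\le3\lambda/2$ and equals $1$ for $|x|\ge2\lambda$. Then $\nu_0(\zeta)=\nu_1(\zeta)=0$. Let $h$ now be the partial sum of its expansion up to degree $q=\lfloor N^{1/3}\rfloor$. Apply (5.6) to each term of $h$, and (5.5) to each omitted term. This gives
$$|F_h(\alpha,1/N)|\le\frac C{N^2}\sum_{j\le q}j^8|\zeta_j|+C\sum_{j>q}j^4|\zeta_j|\le\frac C{N^2}.$$

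For every real $x$, we have $\zeta(x)\le h(x)+CN^{-2}+C(2x/K)^{2q}$. The operator $\mathcal T$ has $N^2$ eigenvalues, so Lemma 5.1(1) gives
$$\mathbb E\operatorname{Tr}\zeta(\mathcal T)\le C+CN^24^{-q}.$$
The right-hand side is bounded, which proves the theorem. ∎

### 5.3. The Signal

Write $S=S_v$, so that $\|S\|_F^2=2N/g$. Let $\mathcal O$ be the spectral projector of $\mathcal T$ for the interval $(2\lambda,\infty)$.

**Lemma 5.4.** *For each $\delta>0$ there is a constant $c>0$ such that, for large $N$, $\|\mathcal O(S)\|_F\ge c\sqrt N$ with probability at least $1-\delta$.*

*Proof.* We have
$$\langle S,\mathcal T(S)\rangle=\sum_{p\in\mathcal P}\theta_p\operatorname{tr}(SW_pSW_{\bar p}).$$
Each trace is one polygon with two joints. By (5.2), the terms of order $N$ in its expectation come from trees whose leaves are joints. Such a tree is a path with the two joints as its ends. Hence there is exactly one such pattern, which glues $p$ to $\bar p$ side by side.

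This pattern has no vertex of degree greater than two. The function $\mathbf 1_{a=1}-\mathbf 1_{a=2}$ has mean zero and mean square $2/g$, so the weight of the pattern, with the two insertions, is $2\theta_p/g$. Therefore
$$\mathbb E\langle S,\mathcal T(S)\rangle=\sigma\|S\|_F^2+O(1).$$

The variance of $\langle S,\mathcal T(S)\rangle$ is a sum over connected patterns on two polygons. These have $\chi\le0$, so the variance is $O(1)$. Similarly, $\mathbb E\|\mathcal T(S)\|_F^2$ is a sum over patterns on one polygon with four segments, and is $O(N)$.

By (5.1) and the inequalities of Chebyshev and Markov, with probability at least $1-\delta$,
$$\langle S,\mathcal T(S)\rangle\ge3\lambda\|S\|_F^2,\qquad \|\mathcal T(S)\|_F\le C\sqrt N.$$
The spectral theorem gives
$$\langle S,\mathcal T(S)\rangle\le2\lambda\|S\|_F^2+\|\mathcal O(S)\|_F\,\|\mathcal T(S)\|_F,$$
and the claim follows. ∎

### 5.4. Final Strategy

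Let $\psi(t)=\max(-1,\min(1,t))$. The constant $\varepsilon>0$ is chosen in the proof below.

**Algorithm 5.5** (Recovery at the node $v$).

*Input:* the matrices $H_e$ and the weights $\theta_e$. *Output:* a projector $\widehat\Pi$ on $\mathbb F^N$.

1. Choose $\ell$ as in (5.1) and form $\mathcal T$.
2. Compute the spectral projector $\mathcal O$ of $\mathcal T$ for $(2\lambda,\infty)$.
3. Draw a standard Gaussian $G\in\mathbb F^{N\times N}$, and let $X$ be the Hermitian part of $\mathcal O(G)$.
4. Compute an eigendecomposition $X=\sum_i\mu_i\xi_i\xi_i^*$.
5. Select each index $i$ independently with probability $\frac12\big(1+\psi(\varepsilon\sqrt N\mu_i)\big)$.
6. Return the sum $\widehat\Pi$ of $\xi_i\xi_i^*$ over the selected indices.

*Proof of Theorem 2.4(3).* Condition on the data and the decompositions. Then $\operatorname{tr}(XS)=\operatorname{Re}\langle G,\mathcal O(S)\rangle$ is a centered Gaussian variable of variance $\|\mathcal O(S)\|_F^2/\beta$. The conditional expectation of $\|X\|_F^2$ is at most $\operatorname{rank}\mathcal O$. By Theorem 5.3 and Lemma 5.4, there are constants $c_1,C_1$ such that, with probability at least $1-\delta/2$,
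$$|\operatorname{tr}(XS)|\ge c_1\sqrt N,\qquad \|X\|_F^2\le C_1.$$

Take $\varepsilon=c_1/(2C_1)$, and condition also on such an $X$. Since $\operatorname{tr}S=0$, the mean of $\operatorname{tr}(\widehat\Pi S)$ over the choices in Step 5 is
$$\frac12\sum_i\psi(\varepsilon\sqrt N\mu_i)\,\xi_i^*S\xi_i.$$
We have $|\psi(t)-t|\le t^2$ and $|\xi_i^*S\xi_i|\le1$. The modulus of this mean is therefore at least
$$\frac N2\big(\varepsilon c_1-\varepsilon^2C_1\big)=\frac{c_1^2}{8C_1}N.$$
The variance is at most $N/4$. By Chebyshev's inequality, $\operatorname{ov}_v(\widehat\Pi)\ge gc_1^2/(16C_1)$ with conditional probability $1-O(1/N)$.

Since $\ell$ is fixed, the matrices $W_p$ take a bounded number of matrix products. The two eigendecompositions have orders $N^2$ and $N$. Thus the algorithm runs in polynomial time. ∎

### 5.5. Relation to Simultaneous Block Diagonalization and SVD

The same theorem covers the two problems studied by Maehara and Murota [6, 7].

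**Corollary 5.6.** *Consider the planted model with two components and signal fractions $\theta_1,\dots,\theta_s$, either for $s$ Hermitian matrices on one space or for $s$ rectangular matrices between two spaces. Part 1 of Theorem 2.4 applies if $\sum_i\theta_i^2<1$. Parts 2 and 3 apply if $\sum_i\theta_i^2>1$.*

*Proof.* The first network has one node and $s$ arrows with $e=\bar e$. The second has two nodes joined by $s$ pairs of arrows. In both cases $\rho=\sum_i\theta_i^2$. ∎

**Remark 5.7.** For equal noise levels, the critical ratio of the norm of the noise to that of the signal is $(\sqrt s-1)^{1/2}$. For two Hermitian matrices this is about $0.644$, compared with $0.435$ for a TLS problem.

## 6. Conclusions

For two Gaussian components of equal size, the curve $\theta_A^4+\theta_B^4=1$ separates the noisy TLS problems whose decomposition can be detected and partly recovered from those for which neither is possible. Polynomial-time methods reach this curve. Cycle products, which guide the exact decomposition in [5], also suffice to detect a decomposition up to the statistical limit.

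Several questions remain open. We have not treated the boundary $\rho=1$ or found the best achievable overlap. Our constants are poor, and Algorithm 5.5 is not tuned for practical use. Impossibility is proved only for two components; with more, methods of unlimited cost might succeed for some $\rho<1$. It would also be interesting to treat components of unequal size, equivalent components, and the complex conjugate components of real problems described in [5].

## 7. Appendix

We prove Lemma 3.1. The proof combines a logarithmic energy bound with an integration by parts identity of the kind used by Johansson [23]. Constants depend only on $\tau$. Since $|x_k|\le n$, we may assume that $n$ is large.

The eigenvalues of $SS'$ are $e^{\pm\mathrm i\phi_j}$, $1\le j\le n/2$, where the $\phi_j/2$ are the principal angles between the positive eigenspaces of $S$ and $S'$. The squared cosines of these angles form a Jacobi ensemble [24]. In our variables, the density on $[0,\pi]^{n/2}$ is proportional to
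$$D(\phi)=\prod_{i<j}|2\cos\phi_i-2\cos\phi_j|^\beta\prod_j(2\sin\phi_j)^{\beta-1}.$$
We have $x_k=2\sum_j\cos k\phi_j$ for all $k\in\mathbb Z$, with $x_0=n$. Put
$$J=J_\tau,\qquad M=\sum_{k\ge1}\tau^{k/4}|x_k|.$$

*Step 1: large values of $M$.* We claim that for each $\eta>0$ there is $c>0$ with
$$\mathbb E\big[e^{\beta J/4}\,\mathbf 1_{M>\eta n}\big]\le e^{Cn\log n-cn^2}. \tag{7.1}$$
The mean of $\log D$ under the uniform probability measure on the cube is zero. By Jensen's inequality, the density of the angles with respect to that measure is at most $D$.

Let $r=1-1/n$. We have
$$|2\cos\phi-2\cos\phi'|=|1-e^{\mathrm i(\phi-\phi')}|\,|1-e^{\mathrm i(\phi+\phi')}|,\qquad |1-e^{\mathrm it}|\le r^{-1/2}|1-re^{\mathrm it}|.$$
Expanding the logarithms gives
$$\log|2\cos\phi-2\cos\phi'|\le\log\frac1r-2\sum_{k\ge1}\frac{r^k}k\cos k\phi\,\cos k\phi'.$$
Since $2\sum_{i<j}\cos k\phi_i\cos k\phi_j\ge x_k^2/4-n/2$, summing over the pairs yields
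$$\log D\le Cn\log n-\beta J_r/4.$$
For large $n$ we have $r\ge\tau^{1/4}$. Then $J\le\tau^{3/4}J_r$, and $M^2\le CJ_r$ by the Cauchy–Schwarz inequality. These bounds prove (7.1).

*Step 2: integration by parts.* Consider the vector field $(\sin k\phi_j)_j$, which is tangent to the boundary of the cube. The derivative of $x_l$ along it is $-\frac l2(x_{k-l}-x_{k+l})$. To differentiate $D$ along it, use the identity
$$\frac{\sin k\phi'\sin\phi'-\sin k\phi\sin\phi}{\cos\phi-\cos\phi'}=\cos k\phi+\cos k\phi'+2\sum_{a=1}^{k-1}\cos a\phi\,\cos(k-a)\phi'.$$
It is verified by multiplying by the denominator, after which the sum telescopes.

Summed over $i<j$, the right-hand side equals $\frac14\big(nx_k+\sum_ax_ax_{k-a}\big)+O(kn)$. The divergence of the field and the factors $\sin\phi_j$ of $D$ contribute $O(kn)$, since $|\sin k\phi\cot\phi|\le k$. The function $D$ is Lipschitz, so the divergence theorem applies. For a smooth function $F$ of $x_1,x_2,\dots$, it gives
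$$\mathbb E\Big[F\Big(\beta nx_k+\beta\sum_{a=1}^{k-1}x_ax_{k-a}+r_k\Big)\Big]=2\sum_{l\ge1}l\,\mathbb E\Big[(x_{k-l}-x_{k+l})\frac{\partial F}{\partial x_l}\Big], \tag{7.2}$$
where $|r_k|\le Ckn$ pointwise.

Take $F=\tau^kk^{-1}x_ke^{\beta J/4}$ and sum over $k\ge1$. All series and their derivatives converge uniformly on the cube. We bound the resulting terms, omitting their common factor $e^{\beta J/4}$. Write $y_k=\tau^{k/2}x_k/\sqrt k$, so that $J=\sum_ky_k^2$.

On the left, the first term gives $\beta nJ$, and the terms $r_k$ give $O(n\sqrt J)$. The middle term gives
$$\beta\sum_{a,b\ge1}\tau^{a/2}x_a\sqrt{\frac b{a+b}}\;y_{a+b}\,y_b.$$
By the Cauchy–Schwarz inequality in $b$, its modulus is at most $\beta MJ$.

On the right, we obtain
$$2\sum_k\tau^k(n-x_{2k})+\beta\sum_{k,l\ge1}\tau^{(k+l)/2}\sqrt{\frac lk}\;y_ky_l\,(x_{k-l}-x_{k+l}).$$
The first sum is $O(n)$. In the second, the terms containing $x_0$ total $\beta n\sum_k\tau^ky_k^2\le\beta\tau nJ$. For the other terms, use $|y_ky_l|\le J$ and $\tau^{(k+l)/4}|x_{k\pm l}|\le M$. Since $\sum_{k,l}\sqrt l\,\tau^{(k+l)/4}$ converges, they total $O(MJ)$.

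Dividing by $n$, we obtain a constant $C_2$ such that
$$\mathbb E\Big[e^{\beta J/4}\Big(\beta(1-\tau)J-C_2\big(1+\sqrt J+MJ/n\big)\Big)\Big]\le0. \tag{7.3}$$

*Step 3: conclusion.* Choose $\eta=\beta(1-\tau)/(2C_2)$. On the event $M\le\eta n$, the factor in parentheses in (7.3) is at least $1$ once $J$ exceeds a constant. Hence the integrand is at least $e^{\beta J/4}-C$ on this event.

On the complementary event, the integrand is at least $-Cn^2e^{\beta J/4}$, because $J\le Cn^2$ and $M\le Cn$. Therefore
$$\mathbb E\,e^{\beta J/4}\le C+Cn^2\,\mathbb E\big[e^{\beta J/4}\,\mathbf 1_{M>\eta n}\big].$$
By (7.1), the right-hand side is bounded uniformly in $n$. ∎

## References

[1] C. C. Paige and Z. Strakoš, *Core problems in linear algebraic systems*, SIAM J. Matrix Anal. Appl. 27 (2006), 861–875.

[2] I. Hnětynková, M. Plešinger and Z. Strakoš, *The core problem within a linear approximation problem $AX\approx B$ with multiple right-hand sides*, SIAM J. Matrix Anal. Appl. 34 (2013), 917–931.

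[3] I. Hnětynková, M. Plešinger and D. M. Sima, *Solvability of the core problem with multiple right-hand sides in the TLS sense*, SIAM J. Matrix Anal. Appl. 37 (2016), 861–876.

[4] S. Yu and Y.-F. Jing, *Possible reduced structure of the core problem within the total least square problem*, SIAM J. Matrix Anal. Appl. 46 (2025), 1616–1639.

[5] S. Yu, B. Carpentieri and Y.-F. Jing, *Unitary-invariant decomposition of reducible total least squares core problems*, arXiv:2605.08091.

[6] T. Maehara and K. Murota, *Simultaneous singular value decomposition*, Linear Algebra Appl. 435 (2011), 106–116.

[7] T. Maehara and K. Murota, *Algorithm for error-controlled simultaneous block-diagonalization of matrices*, SIAM J. Matrix Anal. Appl. 32 (2011), 605–620.

[8] Y. Cai and P. Li, *Identification of matrix joint block diagonalization*, arXiv:2011.01111.

[9] H. He and D. Kressner, *Randomized joint diagonalization of symmetric matrices*, arXiv:2212.07248.

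[10] J. Banks, C. Moore, N. Verzelen, R. Vershynin and J. Xu, *Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization*, arXiv:1607.05222.

[11] P. Mergny, J. Ko and F. Krzakala, *Spectral phase transition and optimal PCA in block-structured spiked models*, arXiv:2403.03695.

[12] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová, *Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications*, Phys. Rev. E 84 (2011), 066106.

[13] E. Mossel, J. Neeman and A. Sly, *Reconstruction and estimation in the planted partition model*, Probab. Theory Related Fields 162 (2015), 431–461.

[14] E. Mossel, J. Neeman and A. Sly, *A proof of the block model threshold conjecture*, Combinatorica 38 (2018), 665–708.

[15] L. Massoulié, *Community detection thresholds and the weak Ramanujan property*, Proc. 46th ACM Symposium on Theory of Computing (2014), 694–703.

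[16] T. Cabanal-Duvillard, *Fluctuations de la loi empirique de grandes matrices aléatoires*, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001), 373–402.

[17] T. Kusalik, J. A. Mingo and R. Speicher, *Orthogonal polynomials and fluctuations of random matrices*, J. Reine Angew. Math. 604 (2007), 1–46.

[18] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.

[19] C.-F. Chen, J. Garza-Vargas and R. van Handel, *A new approach to strong convergence II. The classical ensembles*, arXiv:2412.00593.

[20] A. Guionnet, V. F. R. Jones and D. Shlyakhtenko, *Random matrices, free probability, planar algebras and subfactors*, in Quanta of Maths, Clay Math. Proc. 11 (2010), 201–239.

[21] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

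[22] U. Haagerup, *An example of a non nuclear C\*-algebra, which has the metric approximation property*, Invent. Math. 50 (1979), 279–293.

[23] K. Johansson, *On fluctuations of eigenvalues of random Hermitian matrices*, Duke Math. J. 91 (1998), 151–204.

[24] A. Edelman and B. D. Sutton, *The beta-Jacobi matrix model, the CS decomposition, and generalized singular value problems*, Found. Comput. Math. 8 (2008), 259–285.
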